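\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Feedback equilibria and optimal visiting]{Optimal visiting for a crowd with smooth costs: feedback equilibria, number of targets and space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A crowd of agents solves an optimal visiting problem with $N$ targets in $\R^d$, written in hybrid form. The agents control their velocity at quadratic cost, the other costs have Lipschitz spatial gradients, and the initial density is bounded with compact support. We show that each switch lowers the dimension of the crowd by at most one, and that this loss can occur. If the costs depend continuously on the crowd through $r$ space-time averages, the number of feedback laws needed to realize a mean-field equilibrium is, in the worst case, exactly $1$ for $N\le d$ and exactly $r+1$ for $N>d$. For general continuous couplings and $N\le d$, one optimal feedback reproduces any equilibrium flow up to an arbitrarily small error. For every $N>d$, there is a monotone coupling for which $k$ optimal feedbacks always leave a fixed point error of at least $1/(4k)$.
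\end{abstract}

\maketitle

\section{Introduction}

This paper is about a population of agents, each of whom has to pass near $N$ targets in $\R^d$ or pay for discarding them. In the hybrid formulation of Bagagiolo, Festa and Marzufero \cite{BFM,BFM2}, an agent carries a label $p\in\{0,1\}^N$ that records the targets already dealt with. Position, time and label are enough for a single player to act optimally. We ask whether they are also enough for a crowd to be in equilibrium.

More precisely, the model proposed in \cite{BFM} has a velocity field $b_p$ and a switching set $\cS_p$ for each label, both derived from the value functions. The mass $\mu_p$ moves with $b_p$ until it meets $\cS_p$, which is a sink for $\mu_p$ and a source for a later label. The analysis in \cite{BFM} covers one continuity equation with a sink and a bounded density. Two questions are left open in its conclusion: the treatment of the sources, and the existence of an equilibrium for the system coupled through the optimal feedback, which the numerical tests suggest. The possibility that the population splits among several optimal behaviors is raised in \cite[Remark~1]{BFM}.

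A toy example shows that the two questions are linked. Take $d=1$, $N=2$, discount rate $1$, and agents spread over $[\frac12,1]$. Moving at speed $a$ costs $a^2/2$. The first target is at $2$; an agent pays $1$ per unit time until discarding it, and then pays half the squared distance from it. The optimal behavior is to follow $y(s)=xe^s$ up to the point $1$, switch there, and stay there. By time $\log2$, the bounded density has become a Dirac mass. Suppose now that congestion makes it necessary, in equilibrium, for the agents to discard the second target at different times. No feedback can do this, since a switching set removes either the whole Dirac mass or none of it.

\smallskip
We show that the threshold for this obstruction is $N=d+1$. Throughout, the dynamics is $y'=\alpha$ with quadratic control cost, the other costs are nonnegative with Lipschitz spatial gradients, and the initial density is bounded with compact support. A feedback may use any Borel switching sets. Our first result is that every crowd of optimal agents satisfies
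\[
\mu_p(t)(B_\rho(x))\le c\,\rho^{\,d-|p|},\qquad |p|=p^1+\dots+p^N,\quad 0<\rho\le1,
\]
and that the exponents $d,d-1,\dots,0$ are all attained (Theorem \ref{t:dim} and Remark \ref{r:sharp}).

We then let the costs depend continuously on the crowd, and count the feedbacks among which the population must be divided to form an equilibrium. If the dependence is through $r$ space-time averages, one feedback suffices for $N\le d$. For $N>d$, $r+1$ feedbacks suffice and can be necessary. For a general continuous dependence and $N\le d$, one optimal feedback reproduces an equilibrium flow as closely as we wish. For each $N>d$ we give a monotone coupling for which the fixed point error of $k$ optimal feedbacks is at least $1/(4k)$. These are Theorems \ref{t:eq} and \ref{t:low}. Hence the equilibrium expected in \cite{BFM}, if generated by a single feedback, can fail to exist even approximately with three targets in the plane.

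\smallskip
Without switches, the preservation of bounded densities by optimal flows is a classical consequence of semiconcavity, and it underlies the theory of first order mean-field games \cite{LL,Card}. For optimal stopping of diffusions, Bertucci \cite{Be1} showed that pure equilibria may not exist and introduced mixed ones. Relaxed or randomized equilibria are also the subject of \cite{Be2,BDT,CDD,LWY}, and the network models of optimal visiting \cite{BFMP,BM} let the population split into fractions. Mixed equilibria exist in our setting too, by the standard Lagrangian argument (see \cite{CC}). To our knowledge, neither the dimension estimate nor a threshold relating $N$ and $d$ appears in this literature.

Several of our tools are borrowed. Removing randomization by Lyapunov's theorem goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. We use lexicographic orders as in Olech \cite{Ol}, and successive minimization to obtain consistent selections as in Krylov \cite{Kr}. Mixtures of $r+1$ policies are familiar in constrained Markov decision processes \cite{FR}. The closest result to our one-feedback theorem is that of Feinberg and Piunovskiy \cite{FP}, who show in discrete time that deterministic policies suffice for finitely many criteria when the initial and transition laws are atomless. Here the dynamics is deterministic, and the absence of atoms has to be derived from optimality.

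\smallskip
Here is the plan. Section \ref{s:single} collects the facts we need about one player. Section \ref{s:crowd} introduces crowds and feedbacks and proves the dimension estimate. Section \ref{s:eq} constructs equilibria in feedback form. Section \ref{s:low} contains the lower bounds, together with examples on the role of the hypotheses.

\section{The optimal visiting problem}\label{s:single}

\subsection{Paths and costs}
Fix $d,N\ge1$, $T>0$ and $\lambda\ge0$. Let $\cI=\{0,1\}^N$, $\hat p=(0,\dots,0)$ and $\bar p=(1,\dots,1)$. Let $\cI_p$ be the set of labels $p'\ne p$ with $p'\ge p$ in every component. A \emph{state} is a triple $X=(x,t,p)\in\R^d\times[0,T]\times\cI$. A \emph{path} $\omega$ from $X$ consists of
\begin{itemize}
\item labels $p=p_0,p_1,\dots,p_m=\bar p$, with $p_j\in\cI_{p_{j-1}}$;
\item times $t=t_0\le t_1\le\dots\le t_m\le t_{m+1}:=T$;
\item a continuous curve $y:[0,T]\to\R^d$, equal to $x$ on $[0,t]$ and constant on $[t_m,T]$.
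\end{itemize}
The $j$-th \emph{leg} is the part on $[t_j,t_{j+1}]$, during which $\omega$ \emph{visits} the states $(y(s),s,p_j)$. A visited state $X'$ divides $\omega$ into a \emph{head} and a \emph{tail}, the latter being a path from $X'$. We put $q(s)=p_j$ on $[t_j,t_{j+1}[$ and $q(T)=\bar p$. Paths form a Polish space $\Omega$, with uniform convergence of curves, convergence of times and the discrete topology on label sequences.

The cost of a path is $+\infty$ if $y\notin H^1$, and otherwise
\begin{multline*}
J(\omega)=\int_t^Te^{-\lambda(s-t)}\Big(\frac{|y'(s)|^2}2+L(y(s),s,q(s))\Big)ds\\
+\sum_{j=1}^me^{-\lambda(t_j-t)}C(y(t_j),p_{j-1},p_j).
\end{multline*}
We assume the following.
\begin{itemize}
\item[(H)] $L$ and $C$ are nonnegative and $C^1$ in $x$, $L$ is measurable in $t$, and $L(\cdot,\cdot,\bar p)=0$. A constant $\Lambda$ bounds $L$, $C$, $|D_xL|$ and $|D_xC|$ at $x=0$, as well as the Lipschitz constants of $D_xL$ and $D_xC$ in $x$.
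\end{itemize}
Let $V_p(x,t)$ be the infimum of $J$ over the paths from $X=(x,t,p)$, and $\cO(X)$ the set of minimizers. The $V_p$ are the value functions of the family of stopping problems in \cite[\S2.2]{BFM}, for the dynamics $y'=\alpha\in\R^d$. The stopping costs are
\[
\psi_p(x,t)=\min_{p'\in\cI_p}\big(C(x,p,p')+V_{p'}(x,t)\big).
\]

\subsection{Properties of optimal paths}
The next two lemmas adapt standard arguments (see \cite{CS}) to the presence of switches.

\begin{lemma}\label{l:basic}
Assume {\rm(H)}.
\begin{itemize}
\item[$(i)$] Each $V_p$ is continuous and each $\cO(X)$ is nonempty and compact. If $X_n\to X$ and $\omega_n\in\cO(X_n)$, a subsequence of $\omega_n$ converges to an element of $\cO(X)$.
\item[$(ii)$] If $\omega\in\cO(X)$ visits $X'$, its tail belongs to $\cO(X')$. Replacing this tail by any element of $\cO(X')$ gives an element of $\cO(X)$.
\end{itemize}
\end{lemma}

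\begin{proof}
An immediate switch gives $V_p(x,t)\le C(x,p,\bar p)$ for $p\ne\bar p$. Since $L,C\ge0$, paths with bounded cost and bounded initial point have curves bounded in $H^1$, so they form a relatively compact subset of $\Omega$. The kinetic term of $J$ is lower semicontinuous, and the other terms are continuous by dominated convergence. Thus minimizers exist and $V_p$ is lower semicontinuous.

Given a path of finite cost from $(x,t,p)$ and $(x_n,\tau_n)\to(x,t)$, keep its labels, use the switching times $\max\{t_j,\tau_n\}$, and take the curve $x_n+y(\max\{s,\tau_n\})-y(\tau_n)$. These paths start from $(x_n,\tau_n,p)$ and their costs converge to the original one. So $V_p$ is also upper semicontinuous, and $(i)$ follows.

For $(ii)$, note that $J$ is the cost of the head plus a positive multiple of the cost of the tail.
\end{proof}

We call a state $(x,t,p)$ \emph{regular} if $V_p(\cdot,t)$ is differentiable at $x$. As $V_p$ is continuous, the regular states form a Borel set on which $D_xV_p$ is Borel.

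\begin{lemma}\label{l:reg}
Assume {\rm(H)} and put $K=\Lambda(T+N)$.
\begin{itemize}
\item[$(i)$] The function $V_p(\cdot,t)-\frac K2|\cdot|^2$ is concave. In particular $(x,t,p)$ is regular for a.e.\ $x$, and at regular states
\begin{equation}\label{osl}
\big(D_xV_p(x,t)-D_xV_p(\tilde x,t)\big)\cdot(x-\tilde x)\le K|x-\tilde x|^2.
\end{equation}
\item[$(ii)$] Optimal paths with initial point $|x|\le R$ satisfy $|y'|\le M$, where $M$ depends only on $R,\Lambda,N,T,\lambda$.
\item[$(iii)$] An optimal path from a regular state visits only regular states. On a leg with label $p$, the curve $y$ and $\xi(s)=D_xV_p(y(s),s)$ solve
\begin{equation}\label{ham}
y'=-\xi,\qquad \xi'=\lambda\xi-D_xL(y,s,p).
\end{equation}
Such a path is determined by its initial state, its times and its labels.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega\in\cO(x,t,p)$. For $s\in[t_j,t_{j+1}]$ define
\[
\xi_j(s)=\int_s^Te^{-\lambda(\tau-s)}D_xL(y(\tau),\tau,q(\tau))\,d\tau+\sum_{i=j+1}^me^{-\lambda(t_i-s)}D_xC(y(t_i),p_{i-1},p_i).
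\]
The tail from $(y(s),s,p_j)$ is optimal. Translating it by $v\in\R^d$ gives
\begin{equation}\label{above}
V_{p_j}(y(s)+v,s)\le V_{p_j}(y(s),s)+\xi_j(s)\cdot v+\tfrac K2|v|^2.
\end{equation}
The case $j=0$, $s=t$ holds at every state and proves $(i)$.

Now keep times and labels fixed, and perturb $y$ by a function $w\in H^1$ that vanishes on $[0,t]$ and is constant on $[t_m,T]$. By Fubini's theorem, the first variation of $J$ is
\[
\sum_{j<m}\int_{t_j}^{t_{j+1}}e^{-\lambda(s-t)}\big(y'(s)+\xi_j(s)\big)\cdot w'(s)\,ds.
\]
Hence $y'=-\xi_j$ on the $j$-th leg; for $j=m$ both sides vanish. The $H^1$ bound in the previous proof bounds $y$, hence $\xi_j$, and $(ii)$ follows. Differentiating $\xi_j$ shows that $(y,\xi_j)$ solves \eqref{ham} with label $p_j$.

Suppose that $(x,t,p)$ is regular and $j<m$. We claim that $V_{p_j}(\cdot,s)$ is touched from below at $y(s)$ by a function differentiable there. If $s>t$, add $v(\tau-t)/(s-t)$ to $y(\tau)$ on $[t,s]$. The cost $A(v)$ of the modified head is $C^1$ in $v$, and
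\[
V_p(x,t)\le A(v)+e^{-\lambda(s-t)}V_{p_j}(y(s)+v,s).
\]
If $s=t$, we use instead
\[
V_p(x+v,t)\le\sum_{i=1}^jC(x+v,p_{i-1},p_i)+V_{p_j}(x+v,t).
\]
Both inequalities are equalities at $v=0$, which proves the claim. Together with \eqref{above}, it shows that the state is regular, with gradient $\xi_j(s)$. The case $j=m$ is trivial since $V_{\bar p}=0$. The last assertion follows, leg by leg, from uniqueness for \eqref{ham}.
\end{proof}

\section{Optimal visiting for a crowd: sinks, sources and dimension}\label{s:crowd}

\subsection{Crowds and feedbacks}
Fix a probability measure $m_0$ on $\R^d$ with bounded density and compact support, and let $M$ be the speed bound of Lemma \ref{l:reg} on this support. A \emph{crowd} is a Borel probability measure $\eta$ on the paths from the states $(x,0,\hat p)$, under which $x$ has law $m_0$. It is \emph{optimal} if $\eta$-a.e.\ path is optimal. Its \emph{flow} $\mu^\eta=(\mu_p)_{p\in\cI}$ is given by
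\[
\mu_p(t)(E)=\eta\{y(t)\in E,\ q(t)=p\}.
\]
By Lemma \ref{l:reg}, almost every path of an optimal crowd visits only regular states.

Let $\Omega_p$ be the set of paths having a leg with label $p$. If that leg is the $j$-th, we call $(y(t_j),t_j)$ the \emph{entry point}. The \emph{source} $\nu_p$ is the image of $\eta|_{\Omega_p}$ under the entry point. In particular $\nu_{\hat p}=m_0\otimes\delta_0$.

\begin{definition}
A \emph{feedback} consists, for each $p\ne\bar p$, of a Borel field $b_p:\R^d\times[0,T]\to\R^d$, a Borel set $\cS_p\subset\R^d\times[0,T]$ and a Borel map $\sigma_p:\cS_p\to\cI_p$. A path \emph{obeys it at the label $p$} if $p_j=p$ implies
\begin{gather*}
y'(s)=b_p(y(s),s)\quad\text{for a.e. }s\in[t_j,t_{j+1}],\\
t_{j+1}=\min\{s\ge t_j:(y(s),s)\in\cS_p\},\qquad p_{j+1}=\sigma_p(y(t_{j+1}),t_{j+1}).
\end{gather*}
It \emph{obeys} the feedback if it does so at every $p\ne\bar p$. A crowd \emph{uses $k$ feedbacks} if there are $k$ feedbacks, not necessarily distinct, such that almost every path obeys one of them.
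\end{definition}

\begin{remark}
An optimal crowd that uses one feedback solves a system of continuity equations with sinks and sources of the kind described in \cite[Section 4]{BFM}. Let $\nu_{p,p'}$ be the part of $\nu_{p'}$ that comes directly from $p$, and put $b_{\bar p}=0$. The chain rule along legs gives, for $\varphi\in C_c^\infty(\R^d\times[0,T[)$,
\[
\int\varphi\,d\nu_p+\int_0^T\!\!\int_{\R^d}(\varphi_t+D_x\varphi\cdot b_p)\,d\mu_p(t)\,dt-\sum_{p'\in\cI_p}\int\varphi\,d\nu_{p,p'}=0.
\]
The measure $\nu_{p,p'}$ is carried by $\{\sigma_p=p'\}\subset\cS_p$, and $\mu_p(t)$ gives no mass to the section of $\cS_p$ at time $t$.
\end{remark}

\subsection{The dimension of the crowd after a number of switches}
Paths that switch at different times can merge. The next lemma bounds the distance between their initial points in terms of the difference between their switching times.

\begin{lemma}\label{l:back}
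Assume {\rm(H)}. Let $\omega,\tilde\omega$ be optimal paths from regular states at time $0$, with initial points in the support of $m_0$ and the same labels $p_0,\dots,p_k$. Let $s\in[t_k,t_{k+1}]$ and $\tilde s\in[\tilde t_k,\tilde t_{k+1}]$. If $|s-\tilde s|\le\rho$ and $|t_j-\tilde t_j|\le\rho$ for $1\le j\le k$, then
\[
|y(0)-\tilde y(0)|\le e^{KT}\big(|y(s)-\tilde y(\tilde s)|+(2k+1)M\rho\big).
\]
\end{lemma}

\begin{proof}
We may assume $s\le\tilde s$. Let $E$ be the union of the closed intervals with endpoints $t_j$ and $\tilde t_j$, $1\le j\le k$. Its measure is at most $k\rho$, and $q=\tilde q$ on $[0,s[\,\setminus E$. Put $\delta=|y-\tilde y|$. By \eqref{osl} and \eqref{ham}, $\delta'\ge-K\delta$ a.e.\ on $[0,s[\,\setminus E$. On $E$ we have $\delta'\ge-2M$. Integrating the derivative of $e^{K\tau}\delta(\tau)$ over $[0,s]$ gives
\[
\delta(0)\le e^{KT}\big(\delta(s)+2Mk\rho\big).
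\]
Finally, $\delta(s)\le|y(s)-\tilde y(\tilde s)|+M\rho$.
\end{proof}

\begin{theorem}\label{t:dim}
Assume {\rm(H)} and let $\eta$ be an optimal crowd.
\begin{itemize}
\item[$(i)$] There is $c$, depending only on $d,N,T,K,M$, such that for all $p,t,x$ and $0<\rho\le1$,
\[
\mu_p(t)(B_\rho(x))\le c\,\|m_0\|_\infty\,\rho^{\,d-|p|}.
\]
\item[$(ii)$] If $|p|<d$, the source $\nu_p$ gives no mass to the graph $\{(\gamma(s),s):s\in[0,T]\}$ of any Lipschitz curve $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Discard a null set so that all paths are optimal and start from regular states over the support of $m_0$. Divide those in $\Omega_p$ into groups, according to the sequence $p_0,\dots,p_k=p$ and to the cube of a grid of mesh $\rho$ that contains $(t_1,\dots,t_k)$. Since $k\le|p|$, there are at most $c\rho^{-|p|}$ groups.

Take two paths of one group with $q(t)=p$ and $y(t)\in B_\rho(x)$. Lemma \ref{l:back}, with $s=\tilde s=t$, shows that their initial points are at distance at most $c\rho$. All such paths of the group thus start in one ball of radius $c\rho$, and their mass is at most $c\|m_0\|_\infty\rho^d$. Summing over the groups proves $(i)$.

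For $(ii)$, take two paths of one group whose entry points lie on the graph of $\gamma$. Apply the lemma with $s=t_k$ and $\tilde s=\tilde t_k$, noting that $|y(s)-\tilde y(\tilde s)|\le\operatorname{Lip}(\gamma)\rho$. The same count bounds the mass of the graph by $c_\gamma\rho^{d-|p|}$, which tends to $0$ with $\rho$.
\end{proof}

\section{The coupled problem: equilibria in feedback form}\label{s:eq}

For a bounded continuous $\phi:\R^d\times[0,T]\times\cI\to\R^r$, we write
\[
\langle\phi,\mu\rangle=\sum_{p\in\cI}\int_0^T\!\!\int_{\R^d}\phi(x,t,p)\,d\mu_p(t)\,dt,\qquad G(\omega)=\int_{t_0}^T\phi(y(s),s,q(s))\,ds.
\]
The function $G$ is bounded and continuous on $\Omega$, and $\int G\,d\eta=\langle\phi,\mu^\eta\rangle$. In the first two subsections, $\phi$ and the costs are fixed and (H) holds.

\subsection{A family of optimal feedbacks}
Let $\e=(e_1,\dots,e_r)$ be an ordered orthonormal basis of $\R^r$. We write $a\preceq_\e z$ if $a=z$ or if the first nonzero number among the $e_i\cdot(z-a)$ is positive. This order is preserved by integration. Indeed, if $f\preceq_\e g$ a.e.\ and the first coordinates have equal integrals, then these coordinates agree a.e., and we pass to the second ones.

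\begin{lemma}\label{l:lex}
Let $z\in\R^r$, and for each basis $\e$ let $a^\e\preceq_\e z$. Then $z$ is a convex combination of $r+1$ of the points $a^\e$.
\end{lemma}

\begin{proof}
We may take $z=0$. Suppose that $0$ is not in the convex hull $Q$ of the $a^\e$. By separation there is a unit vector $e_1$ with $e_1\cdot a\ge0$ on $Q$. The convex set $Q\cap e_1^\perp$ does not contain $0$, so there is a unit vector $e_2\perp e_1$ with $e_2\cdot a\ge0$ on it; any will do if the set is empty. Continuing, we find a basis $\e$ in which every point of $Q$ has a positive first nonzero coordinate. This contradicts $a^\e\preceq_\e0$. Hence $0\in Q$, and Carath\'eodory's theorem applies.
\end{proof}

\begin{lemma}\label{l:sel}
For each basis $\e$ there are a feedback $\pi^\e$ and a Borel map $X\mapsto\omega^\e(X)\in\cO(X)$, defined on the regular states, such that $\omega^\e(X)$ obeys $\pi^\e$ and
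\begin{equation}\label{lexmin}
G(\omega^\e(X))\preceq_\e G(\omega)\qquad\text{for all }\omega\in\cO(X).
\end{equation}
\end{lemma}

\begin{proof}
Identify the labels with distinct positive integers. To a path associate the list
\[
\big(e_1\cdot G,\dots,e_r\cdot G,\ t_1,p_1,\dots,t_m,p_m\big),
\]
completed with zeros to length $r+2N$. Its entries are continuous on $\Omega$. Minimize them one after another over the compact set $\cO(X)$. If $X$ is regular, exactly one path $\omega^\e(X)$ remains, by Lemma \ref{l:reg}$(iii)$. It satisfies \eqref{lexmin}.

By Lemma \ref{l:basic}$(i)$, $\cO$ is a Borel measurable correspondence with nonempty compact values. The measurable maximum theorem \cite[Theorem 18.19]{AB} says that passing to the minimizers of a continuous function preserves this property. So $\omega^\e$ is Borel.

Suppose that $\omega^\e(X)$ visits $X'$, which is then regular. Attaching its head to the paths of $\cO(X')$ adds a fixed vector to $G$ and inserts fixed times and labels in the list. This preserves the lexicographic order of the lists. By Lemma \ref{l:basic}$(ii)$, the tail of $\omega^\e(X)$ is therefore $\omega^\e(X')$.

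Let $b_p=-D_xV_p$ at regular states and $b_p=0$ elsewhere. Let $\cS_p$ be the set of $(x,t)$ such that $(x,t,p)$ is regular and $\omega^\e(x,t,p)$ has $t_1=t$, and let $\sigma_p(x,t)$ be the label $p_1$ of that path. This defines $\pi^\e$. On the $j$-th leg of $\omega^\e(X)$, $j<m$, the path $\omega^\e(y(s),s,p_j)$ is the tail, whose first switch is at $t_{j+1}$ and leads to $p_{j+1}$. So the leg meets $\cS_{p_j}$ exactly at $s=t_{j+1}$, with the correct destination. The velocity is correct by \eqref{ham}.
\end{proof}

\subsection{Replacing an optimal crowd by feedbacks}

\begin{theorem}\label{t:pur}
Assume {\rm(H)}. Let $\eta$ be an optimal crowd and let $\phi$ be bounded and continuous with values in $\R^r$. There is an optimal crowd $\eta'$ that uses $r+1$ feedbacks and satisfies
\[
\langle\phi,\mu^{\eta'}\rangle=\langle\phi,\mu^\eta\rangle.
\]
If $N\le d$, it can be chosen to use one feedback. In both cases the feedbacks satisfy $b_p=-D_xV_p$ at regular states and $\cS_p\subset\{V_p=\psi_p\}$.
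\end{theorem}

\begin{proof}
Fix $p\ne\bar p$. For $\omega\in\Omega_p$, let $\omega_{[p]}$ be the tail from the entry point at $p$, and put
\[
z=\int_{\Omega_p}G(\omega_{[p]})\,d\eta,\qquad a^\e=\int G(\omega^\e(x,t,p))\,d\nu_p(x,t).
\]
Almost every tail is optimal and starts from a regular state. Integrating \eqref{lexmin} gives $a^\e\preceq_\e z$. By Lemma \ref{l:lex}, there are bases $\e_0,\dots,\e_r$ and weights $\theta_i\ge0$ of sum $1$ with
\begin{equation}\label{comb}
z=\sum_{i=0}^r\theta_i\,a^{\e_i}.
\end{equation}
For the first assertion take $p=\hat p$, and let an agent starting at $x$ follow $\omega^{\e_i}(x,0,\hat p)$ with probability $\theta_i$.

\smallskip
Now let $N\le d$, so that $|p|<d$ for every $p\ne\bar p$. We first modify $\eta$ so that it obeys a single feedback at a given label $p$. Agents who meet at this label must receive the same index $i$, even if they entered at different times. We therefore assign indices to whole solutions of \eqref{ham}.

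For a regular state $(x,t,p)$, solve \eqref{ham} on $[0,T]$ with value $(x,D_xV_p(x,t))$ at time $t$. Let $\chi(x,t)\in\R^{2d}$ be the value of this solution at time $0$. The map $\chi$ is Borel. By Lemma \ref{l:reg}$(iii)$, it is constant along the leg with label $p$ of any optimal path from a regular state. Each level set of $\chi$ lies in the graph of one Lipschitz curve. Hence, by Theorem \ref{t:dim}$(ii)$, the image of $\nu_p$ under $\chi$ has no atoms. The same is then true of the vector measures
\[
\beta_i(Z)=\int_{\chi^{-1}(Z)}G(\omega^{\e_i}(x,t,p))\,d\nu_p(x,t),\qquad Z\subset\R^{2d}\text{ Borel}.
\]
Lyapunov's theorem (see \cite{DWW}) implies that, for a finite atomless measure $\beta$ with values in a finite-dimensional space, there is a measurable partition whose $i$-th set carries the fraction $\theta_i$ of $\beta$. Applying this to $\beta=(\beta_0,\dots,\beta_r)$ and using \eqref{comb}, we get a Borel partition $Z_0,\dots,Z_r$ of $\R^{2d}$ with
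\begin{equation}\label{lyap}
\sum_{i=0}^r\beta_i(Z_i)=z.
\end{equation}

For each path of $\Omega_p$ whose entry point $(x,t)$ lies in $\chi^{-1}(Z_i)$, replace the tail $\omega_{[p]}$ by $\omega^{\e_i}(x,t,p)$. This is a Borel operation. The new crowd is optimal by Lemma \ref{l:basic}$(ii)$, and $\int G\,d\eta$ is unchanged by \eqref{lyap}. Define $\cS_p$ and $\sigma_p$ to agree with those of $\pi^{\e_i}$ on $\chi^{-1}(Z_i)$, with no switching at nonregular states. The field $b_p$ is the same for all $\pi^{\e_i}$. Since $\chi$ is constant along the leg, almost every path of the new crowd obeys this rule at the label $p$.

Perform this modification for all $p\ne\bar p$ in order of nondecreasing $|p|$, each time starting from the crowd just obtained. The step at $p$ alters only legs with labels in $\{p\}\cup\cI_p$. It leaves unchanged the legs with labels treated earlier, including their final switches. After finitely many steps, almost every path obeys one feedback at all labels.

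Finally, at each point of $\cS_p$ an immediate switch is optimal, so $V_p=\psi_p$ there.
\end{proof}

\subsection{On the dependence of the costs on the crowd}
By a \emph{flow} we now mean any measurable family $\mu=(\mu_p(t))$ of nonnegative measures such that $\sum_p\mu_p(t)$ is a probability measure for each $t$. We identify flows that agree for a.e.\ $t$, and set
\[
\cD(\mu,\mu')=\sum_{p\in\cI}\int_0^T\cW(\mu_p(t),\mu'_p(t))\,dt.
\]
Here $\cW$ is the generalized Wasserstein distance used in \cite{BFM}: $\cW(m,m')$ is the supremum of $\int\varphi\,d(m-m')$ over $\|\varphi\|_\infty\le1$, $\operatorname{Lip}(\varphi)\le1$.

\begin{definition}\label{d:coup}
A \emph{coupling} assigns to each flow $\mu$ costs $L[\mu]$, $C[\mu]$ that satisfy (H) with $\Lambda$ independent of $\mu$, and are continuous in the following sense. If $\cD(\mu^n,\mu)\to0$, then $C[\mu^n]\to C[\mu]$ locally uniformly and, for all $R$ and $p$,
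\[
\int_0^T\max_{|x|\le R}\big|L[\mu^n](x,t,p)-L[\mu](x,t,p)\big|\,dt\to0.
\]
It has \emph{rank $r$} if the costs depend only on $\langle\phi,\mu\rangle$, for some bounded continuous $\phi$ with values in $\R^r$. A crowd is \emph{optimal for $\mu$} if it is optimal for the costs $L[\mu],C[\mu]$. A crowd $\eta$ is an \emph{equilibrium} if it is optimal for $\mu^\eta$.
\end{definition}

\begin{theorem}\label{t:eq}
Let a coupling be given as in Definition \ref{d:coup}.
\begin{itemize}
\item[$(i)$] An equilibrium exists.
\item[$(ii)$] If the coupling has rank $r$, some equilibrium uses $r+1$ feedbacks. If moreover $N\le d$, some equilibrium uses one feedback.
\item[$(iii)$] Let $N\le d$, let $\mu$ be the flow of an equilibrium and let $\delta>0$. There is a crowd $\eta'$ that is optimal for $\mu$, uses one feedback and satisfies $\cD(\mu,\mu^{\eta'})<\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
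The speed bound $M$ does not depend on $\mu$. Let $\cK$ be the compact set of paths from states $(x,0,\hat p)$ with $x$ in the support of $m_0$ and $|y'|\le M$. The set $\cP$ of crowds carried by $\cK$ is convex and weakly compact, and it contains all optimal crowds.

The map $\eta\mapsto\mu^\eta$ is continuous on $\cP$. Indeed, let $\eta_n\to\eta$. For all but countably many $t$, $\eta$-a.e.\ path has no switch at $t$. For such $t$, the map $\omega\mapsto(y(t),q(t))$ is $\eta$-a.e.\ continuous, so $\mu^{\eta_n}_p(t)\to\mu^\eta_p(t)$ weakly, and hence in $\cW$. Dominated convergence gives convergence in $\cD$.

Let $B(\eta)$ be the set of crowds that are optimal for $\mu^\eta$. It is convex, and nonempty by Lemma \ref{l:sel}. It consists of the $\eta'\in\cP$ with
\[
\int J[\mu^\eta]\,d\eta'\le\int V_{\hat p}[\mu^\eta](x,0)\,dm_0(x).
\]
If $\eta_n\to\eta$, then $J[\mu^{\eta_n}]\to J[\mu^\eta]$ uniformly on $\cK$, so the right-hand sides converge. Since $J[\mu^\eta]$ is lower semicontinuous, $B$ has closed graph. The Kakutani--Fan--Glicksberg theorem (see \cite{AB}) gives $\eta\in B(\eta)$, which proves $(i)$.

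For $(ii)$, apply Theorem \ref{t:pur} to an equilibrium $\eta$, with the costs of $\mu^\eta$ and the function $\phi$ of the coupling. The new crowd generates the same costs, so it is an equilibrium.

For $(iii)$, consider the compact set of flows $\mu^{\eta'}$, $\eta'\in\cP$, at distance at least $\delta$ from $\mu$. It is covered by the open sets $\{\mu':\langle\varphi,\mu'\rangle\ne\langle\varphi,\mu\rangle\}$, where $\varphi$ is scalar, bounded and Lipschitz. Take a finite subcover, and apply Theorem \ref{t:pur} with the corresponding functions as components of $\phi$. The resulting flow lies outside the compact set.
\end{proof}

\section{More targets than dimensions: the lower bounds}\label{s:low}

\subsection{A crowd that collapses to a point}
Let $N>d$, $\lambda=1$ and $T=2$, and let $m_0$ be uniform on $[\frac12,1]^d$. For a bounded measurable $h:[0,2]\to\R$ and $\eps>0$ with $\eps e^2\|h\|_\infty\le1$, set
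\begin{equation}\label{ex}
L(x,t,p)=N-|p|+\eps(1-p^N)e^th(t),\qquad C(x,p,p')=\sum_{i:\,p^i\ne p'^i}c_i(x),
\end{equation}
where
\[
c_i(x)=\tfrac12(x_i-2)^2\ \ (i\le d),\qquad c_i=0\ \ (d<i<N),\qquad c_N=1.
\]
These costs satisfy (H). The last target is discarded at a fixed penalty. We write $\tau_i$ for the time at which the $i$-th digit of the label becomes $1$, and $H(\tau)=\int_0^\tau h$.

\begin{lemma}\label{l:col}
A path from $(x,0,\hat p)$, $x\in[\frac12,1]^d$, is optimal for \eqref{ex} if and only if $\tau_N$ minimizes $H$ on $[0,2]$, $\tau_i=0$ for $d<i<N$, and
\[
\tau_i=-\log x_i,\qquad y_i(s)=\min\{x_ie^s,1\}\qquad\text{for }i\le d.
\]
If an optimal crowd uses $k$ feedbacks and $\tau_N\ge1$ a.e., then $\tau_N$ takes at most $k$ values outside a null set.
\end{lemma}

\begin{proof}
For $u\in H^1(0,2)$, differentiating $e^{-s}(u^2-1)$ gives
\begin{equation}\label{cal}
\int_0^\tau e^{-s}(u'^2+1)\,ds=\int_0^\tau e^{-s}(u'-u)^2ds+1-u(0)^2-e^{-\tau}\big(1-u(\tau)^2\big).
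\end{equation}
We apply this to $u=y_i$ and $\tau=\tau_i$ for $i\le d$. The cost of a path becomes
\begin{align*}
J={}&\sum_{i\le d}\Big(1-\frac{x_i^2}2\Big)+1+\eps H(\tau_N)+\sum_{d<i<N}(1-e^{-\tau_i})\\
&+\sum_{i\le d}\Big(\frac12\int_0^{\tau_i}e^{-s}(y_i'-y_i)^2ds+e^{-\tau_i}(y_i(\tau_i)-1)^2+\frac12\int_{\tau_i}^2e^{-s}y_i'^2\,ds\Big).
\end{align*}
The last two sums are nonnegative. They vanish exactly for the stated times and curves, which are compatible with any $\tau_N$. This proves the first assertion.

An optimal path with $\tau_N\ge1$ enters the label $p^*=(1,\dots,1,0)$ by time $\log2<1$. From then on it rests at $x^*=(1,\dots,1)\in\R^d$. If it obeys a feedback, then
\[
\tau_N=\min\{s\ge1:(x^*,s)\in\cS_{p^*}\},
\]
and this number depends only on the feedback.
\end{proof}

\begin{remark}\label{r:sharp}
The exponents in Theorem \ref{t:dim}$(i)$ are optimal. Take $N=d+1$, $h=-1$, $0<t<\log2$ and $0\le k\le d$. Let $p$ have its first $k$ digits equal to $1$ and the others equal to $0$. By Lemma \ref{l:col}, $\mu_p(t)$ is a nonzero measure carried by the $(d-k)$-dimensional plane $\{x_1=\dots=x_k=1\}$. Such a measure satisfies no bound with an exponent larger than $d-k$.
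\end{remark}

\subsection{Two congestion couplings}
We let $h$ depend on the mass that has not yet discarded the last target,
\[
n_\mu(t)=\sum_{p:\,p^N=0}\mu_p(t)(\R^d)\in[0,1].
\]
For the first coupling, fix $r\ge1$. Let $s_i=1+i/r$ for $0\le i\le r$, and $P(t)=\prod_{i=0}^r(t-s_i)^2$. For $1\le l\le r$ put
\[
z_l(\mu)=\int_0^2l\,t^{l-1}n_\mu(t)\,dt,\qquad z_l^*=\frac1{r+1}\sum_{i=0}^rs_i^l,
\]
and define
\begin{equation}\label{h1}
h[\mu](t)=P'(t)+\sum_{l=1}^r\big(z_l(\mu)-z_l^*\big)\,l\,t^{l-1}.
\end{equation}
The second coupling depends only on the current mass:
\begin{equation}\label{h2}
h[\mu](t)=n_\mu(t)+t-2.
\end{equation}
Both functions are bounded uniformly in $\mu$. With a fixed small $\eps$, \eqref{ex} is therefore a coupling in the sense of Definition \ref{d:coup}, of rank $r$ in the first case. Both couplings are monotone in the (discounted) sense of Lasry and Lions, because
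\[
\sum_p\int_0^2e^{-t}\int_{\R^d}\big(L[\mu]-L[\mu']\big)\,d(\mu_p-\mu_p')(t)\,dt
\]
equals $\eps|z(\mu)-z(\mu')|^2$ for \eqref{h1} and $\eps\int_0^2(n_\mu-n_{\mu'})^2dt$ for \eqref{h2}.

\begin{theorem}\label{t:low}
Let $N>d$ and consider the problem \eqref{ex}.
\begin{itemize}
\item[$(i)$] For the rank $r$ coupling \eqref{h1}, no equilibrium uses fewer than $r+1$ feedbacks.
\item[$(ii)$] For the coupling \eqref{h2}, let $\mu$ be any flow and let $\eta$ be a crowd that is optimal for $\mu$ and uses $k$ feedbacks. Then
\[
\cD(\mu,\mu^\eta)\ge\int_0^2|n_\mu-n_{\mu^\eta}|\,dt\ge\frac1{4k}.
\]
In particular, no equilibrium uses finitely many feedbacks.
\end{itemize}
\end{theorem}

\begin{proof}
For any crowd, $n_{\mu^\eta}(t)=\eta\{\tau_N>t\}$, so $z_l(\mu^\eta)=\int\tau_N^l\,d\eta$.

Let $\eta$ be an equilibrium for \eqref{h1} and put $z=z(\mu^\eta)$. By Lemma \ref{l:col}, $\tau_N$ almost surely minimizes
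\[
H(\tau)=P(\tau)-P(0)+\sum_{l=1}^r(z_l-z_l^*)\tau^l.
\]
Hence $\int H(\tau_N)\,d\eta\le\frac1{r+1}\sum_iH(s_i)$, which reads
\[
\int P(\tau_N)\,d\eta+|z-z^*|^2\le0.
\]
So the law of $\tau_N$ is carried by $\{s_0,\dots,s_r\}$, and its moments of orders $0,\dots,r$ are those of the uniform law on this set. The Vandermonde matrix is invertible, so the two laws coincide. Thus $\tau_N$ takes $r+1$ values in $[1,2]$ with positive probability, and Lemma \ref{l:col} gives $(i)$.

\smallskip
In $(ii)$, the first inequality follows by using constant test functions in $\cW$. Since $h[\mu]<0$ on $[0,1[$, all minimizers of $H$ lie in $[1,2]$. By Lemma \ref{l:col}, the law of $\tau_N$ is carried by minimizers $a_1<\dots<a_l$, with $l\le k$. Put $\tilde n=n_{\mu^\eta}$ and $g=n_\mu-\tilde n$, so that $H'=\tilde n+t-2+g$.

On $[1,a_1[$ we have $\tilde n=1$, and $H(a_1)\le H(1)$. On $[a_l,2]$ we have $\tilde n=0$, and $H(a_l)\le H(2)$. Therefore
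\[
\int_1^{a_1}|g|\ge\frac{(a_1-1)^2}2,\qquad\int_{a_l}^2|g|\ge\frac{(2-a_l)^2}2.
\]
On $[a_i,a_{i+1}[$ the function $\tilde n$ is constant, and both endpoints minimize $H$. Hence
\[
0\ge H(a_i)+H(a_{i+1})-2H\Big(\frac{a_i+a_{i+1}}2\Big)\ge\frac{(a_{i+1}-a_i)^2}4-\int_{a_i}^{a_{i+1}}|g|.
\]
The lengths of these $l+1$ intervals add up to $1$, and the denominators add up to $2+4(l-1)+2=4l$. The Cauchy--Schwarz inequality gives $\int_1^2|g|\ge1/(4l)\ge1/(4k)$.
\end{proof}

\begin{remark}
For $i\le d$, we may replace $c_i$ by half the squared distance from the target $\mathcal T_i=\{x:x_i=2,\ x_j\in[0,1]\text{ for }j\ne i\}$. These targets are compact, convex and disjoint. The new cost is at least $c_i$ and equals it on $[0,1]^d$, so the optimal paths of Lemma \ref{l:col} are unchanged. They are also unchanged if we restrict the controls to $[-1,1]^d$ and truncate $C$ outside the reachable region. With these changes, the costs in Theorem \ref{t:low}$(i)$ satisfy the standing hypotheses of \cite[\S2.1]{BFM}.
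\end{remark}

\subsection{On the hypotheses of the existence result}
The existence of an equilibrium using one feedback, in Theorem \ref{t:eq}$(ii)$, comes with three qualifications besides $N\le d$. The following examples show that none can simply be dropped, in any dimension.

\begin{remark}[Smoothness of the switching cost]\label{r:dist}
The distance from a point target, which is the cost used in the tests of \cite{BFM}, can remove all $d$ dimensions in one switch. Let $N=2$, $\lambda=1$, $T=2$, $c_1(x)=|x|$, $c_2=1$ and
\[
L=\tfrac12(1-p^1)+(1-p^2)\big(1+\eps e^th(t)\big).
\]
Let $m_0$ be uniform on $\{|x|\le\frac12\}$. Applying \eqref{cal} to $u=1-|y|$, for which $|u'|\le|y'|$, we get
\begin{multline*}
J\ge\frac{1-u(0)^2}2+1+\eps H(\tau_2)\\
+\frac12\int_0^{\tau_1}e^{-s}(u'-u)^2ds+\frac12e^{-\tau_1}|y(\tau_1)|^2+\frac12\int_{\tau_1}^2e^{-s}|y'|^2ds,
\end{multline*}
with equality for radial motions. So every optimal path reaches the origin at time $\tau_1=-\log(1-|x|)\le\log2$, rests there, and has $\tau_2$ among the minimizers of $H$. The second assertion of Lemma \ref{l:col}, and both conclusions of Theorem \ref{t:low}, follow as before.
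\end{remark}

\begin{remark}[Finite rank]
This is a deterministic version of the obstruction found in \cite{Be1}. Let $N=1$, $\lambda=1$, $C=1$ and $\kappa(x)=e^{-|x|^2}$, and take
\[
L[\mu](x,t,0)=1+\kappa*w(t)(x),\qquad w(t)=\mu_0(t)-\tfrac12m_0.
\]
Compare an equilibrium $\eta$ with the crowd in which every agent rests and stops at time $0$ or $T$ with equal probabilities. Optimality gives
\[
\frac12\int\!\!\int_0^Te^{-t}|y'|^2\,dt\,d\eta+\int_0^Te^{-t}\int_{\R^d}\kappa*w(t)\,dw(t)\,dt\le0.
\]
The Fourier transform of $\kappa$ is positive. Hence the agents rest, and $\mu_0(t)=\mu_1(t)=\frac12m_0$ for a.e.\ $t$. Under one feedback, however, the stopping time of a resting agent is a function of its position, so $\mu_0(t)$ and $\mu_1(t)$ are mutually singular. No equilibrium uses one feedback.
\end{remark}

\begin{remark}[Choice of the sinks]
Our sinks are subsets of the contact sets $\{V_p=\psi_p\}$, and we cannot require equality. Take $N=1$ and keep only the last target in \eqref{ex}, with the coupling \eqref{h1}. The contact set does not depend on $x$, so using all of it makes every agent stop at the same time. The computation in the proof of Theorem \ref{t:low}$(i)$ shows that every equilibrium has $r+1$ stopping times.
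\end{remark}

\section{Conclusion}

For quadratic control costs and data satisfying (H), the sources of the optimal visiting model destroy the boundedness of the density in a controlled way: at most one dimension is lost at each switch. If $N\le d$, the crowd is still diffuse when it takes its last decision, and every coupling of finite rank has an equilibrium generated by one feedback. If $N>d$, the crowd can collapse to a point before that decision. The hybrid state must then be enlarged by an index with $r+1$ values for some couplings of rank $r$, and no finite index suffices for the coupling \eqref{h2}.

Our existence results do not cover the local congestion cost used in the tests of \cite{BFM}. We also do not know whether the threshold $N\le d$ persists when the switching cost is the distance from targets that are smooth domains. Remark \ref{r:dist} shows that it does not persist if the distance from a point is allowed.

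\end{document}
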